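# A Bias–Variance Proof of Stability for Sparse Covariance Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Sparse covariance neural networks filter data over a sparsified sample covariance matrix. Their main guarantee, due to Cavallo, Gao and Isufi, bounds the mean squared output error caused jointly by finite sampling and random sparsification. The existing proof expands the filter in its perturbations, estimates several families of trace moments, and imports an eigenvector perturbation theorem. We give a short, self-contained proof that centers the filter at the *expected* sparsified covariance. The fluctuation is then a sum of orthogonal terms, one per shift, and the bias follows from an elementary Frobenius-norm inequality. The argument keeps the leading constant, makes the higher-order remainder explicit, and removes the eigenvalue gaps from the failure probability. The same tools give the stability bounds for hard and soft thresholding.

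## I. Introduction

Covariance neural networks (VNNs) learn from multivariate data through polynomials of the covariance matrix [2]. The sample covariance is noisy and dense, so Cavallo, Gao and Isufi [1] proposed sparse VNNs (S-VNNs), which either threshold its entries or delete them at random. Their most general result [1, Thm. 5] treats random deletion with entry-dependent probabilities and imposes no structure on the true covariance. It shows that, to first order, each entry contributes its square times its deletion probability to the error bound.

The proof in [1] compares the random filter with the filter on the sample covariance. The perturbations then have nonzero mean, so their cross terms survive. Controlling the expansion takes five auxiliary lemmas and several computations from [3]. The sampling error is handled separately by the eigenvector perturbation analysis of [2].

We compare the random filter with its own mean. The cross terms vanish, and only second moments of matrix entries remain to be computed. This gives three contributions.

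**(C1) Short proof.** We prove [1, Thm. 5] from one telescoping identity and two elementary lemmas, all proved here. No perturbation expansion or higher moment of the mask is needed.

**(C2) Explicit bound.** The remainder becomes a single explicit sum, valid for all deletion probabilities. The failure probability no longer involves eigenvalue gaps.

**(C3) Thresholding.** The same two lemmas yield [1, Thms. 3 and 4], without requiring distinct or positive eigenvalues.

Section II fixes the setting and states the lemmas. Section III covers thresholding, and Section IV, which is independent of it, contains the main theorem. Section V discusses earlier work. The proofs are in the appendices.

## II. Preliminaries

Let $\mathbf z_1,\dots,\mathbf z_t$ be independent copies of a random vector $\mathbf z\in\mathbb R^N$ with covariance $\mathbf C$ and finite fourth moments. With $\hat{\boldsymbol\mu}$ the sample mean, put

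$$
\hat{\mathbf C}=\frac1t\sum_{a=1}^t(\mathbf z_a-\hat{\boldsymbol\mu})(\mathbf z_a-\hat{\boldsymbol\mu})^\top .
$$

Both matrices are unchanged by translating the data, so we take $\mathbb E\mathbf z=\mathbf 0$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

### A. Covariance Filters

A polynomial $h(\lambda)=\sum_{k=0}^K h_k\lambda^k$ with $K\ge1$ defines the filter $\mathbf H(\mathbf C)=\sum_{k=0}^K h_k\mathbf C^k$. Fix $\lambda_{\max}>0$ such that $[0,\lambda_{\max}]$ contains the spectrum of $\mathbf C$.

**Definition 1** (Lipschitz filter). The filter has Lipschitz constant $P$ if $|h(a)-h(b)|\le P|a-b|$ for all $a,b\in[0,\lambda_{\max}]$.

The following classical inequality [4], [5] transfers a Lipschitz bound from scalars to matrices. As usual, $f(\mathbf A)$ is obtained by applying $f$ to the eigenvalues of $\mathbf A$.

**Lemma 1.** *Let $\mathbf A,\mathbf B$ be real symmetric matrices, and let $f$ be $L$-Lipschitz on an interval containing both spectra. Then*

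$$
\|f(\mathbf A)-f(\mathbf B)\|_F\le L\|\mathbf A-\mathbf B\|_F .
$$

### B. Covariance Estimation

For orthonormal eigenpairs $(\lambda_j,\mathbf v_j)$ of $\mathbf C$, the kurtosis parameters used in [1], [2] are

$$
k_j^2=\mathbb E\|\mathbf z\mathbf z^\top\mathbf v_j\|^2-\lambda_j^2,\qquad k_{\max}=\max_j k_j .
$$

**Lemma 2.** *For every $t\ge1$,*

$$
\mathbb E\|\hat{\mathbf C}-\mathbf C\|_F^2
\le\frac1t\sum_{j=1}^N k_j^2+\frac{3(\operatorname{tr}\mathbf C)^2}{t^2}
\le\frac Nt\Big(4k_{\max}^2+\frac{3\|\mathbf C\|^2}{t}\Big).
$$

## III. Sparse True Covariance

Hard thresholding sets to zero the entries of $\hat{\mathbf C}$ of magnitude below $\tau/\sqrt t$. Soft thresholding also shrinks the remaining entries toward zero by $\tau/\sqrt t$. Neither rule moves an entry by more than $\tau/\sqrt t$, so we treat them together. Let $\bar{\mathbf C}$ be the thresholded matrix and $\mathbf E=\bar{\mathbf C}-\mathbf C$.

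**Theorem 1.** *Let the filter have Lipschitz constant $P$, and let $\gamma$ be the maximum of $|h''|$ within distance $\|\mathbf E\|$ of $[0,\lambda_{\max}]$. Then*

$$
\|\mathbf H(\bar{\mathbf C})-\mathbf H(\mathbf C)\|\le P\|\mathbf E\|_F+\gamma\|\mathbf E\|\,\|\mathbf E\|_F. \tag{1}
$$

*If $\mathbf z$ is Gaussian, $N\ge2$ and $c_{ii}\le M$ for all $i$, then with probability at least $1-5/\log N$,*

$$
\|\mathbf E\|_F\le\delta:=t^{-1/2}N\big(\tau+M\sqrt{\log N}\big). \tag{2}
$$

On this event the last term of (1) is $\mathcal O(t^{-1})$. As in [1], it is a remainder of order $\|\mathbf E\|^2$ whose constant depends on the filter and on $N$. The probability is $1-o(1)$ as $N\to\infty$. Below, $c_0\ge1$ is the sparsity parameter of [1].

<u>*Comparison for hard thresholding.*</u> For $\tau=M'\sqrt{\log N}$ and $C=M+M'$,

$$
P\delta\le C\,t^{-1/2}Pc_0\sqrt{N\log N}\,(1+\sqrt N).
$$

This is the bound of [1, Thm. 3], where $C$ occurs in the wording and the proof but is omitted from the display. The display without $C$ also follows from (1). For Gaussian data with $c_{ii}\le M$, at most $c_0$ nonzero covariances per row, $M'$ large and $(\log N)/t\to0$, [6, Thm. 1] gives $\|\mathbf E\|=\mathcal O_{\mathbb P}(c_0\sqrt{(\log N)/t})$. Since $\|\mathbf E\|_F\le\sqrt N\|\mathbf E\|$, the factor $1+\sqrt N$ is left over to absorb the constant.

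<u>*Comparison for soft thresholding.*</u> Let $\tau=M'\sqrt{\log(N/c_0^2)}$ and $m=\max(\log(N/c_0^2),1)$. We may take $M=\lambda_{\max}$, and we have $\log N\le m+c_0^2-1\le c_0^2m$. Hence

$$
P\delta\le (M'+1)\,t^{-1/2}PNc_0\max(1,\lambda_{\max})\sqrt m ,
$$

which implies [1, Thm. 4].

## IV. Generic True Covariance

We now drop the Gaussian assumption and turn to the main theorem. The model and the filter class are those of [1], [3].

### A. S-VNNs with Stochastic Sparsification

**Definition 2** (Stochastic filter). Fix probabilities $p_{ij}=p_{ji}$, possibly depending on $\hat{\mathbf C}$, with $p_{ii}=1$. The random symmetric matrix $\tilde{\mathbf C}$ keeps each pair $\hat c_{ij}=\hat c_{ji}$ independently with probability $p_{ij}$ and replaces it by zero otherwise. Given $\hat{\mathbf C}$, draw independent copies $\tilde{\mathbf C}_1,\dots,\tilde{\mathbf C}_K$ and set

$$
\mathbf H(\tilde{\mathbf C})\mathbf x=h_0\mathbf x+\sum_{k=1}^K h_k\tilde{\mathbf C}_k\cdots\tilde{\mathbf C}_1\mathbf x .
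$$

Let $\mathcal I=[-\lambda_{\min},\lambda_{\max}]$, with $\lambda_{\min}\ge0$, be large enough to contain the spectrum of every realization of $\tilde{\mathbf C}$.

**Definition 3** (Generalized integral Lipschitz filter). Put $h(\boldsymbol\lambda)=h_0+\sum_{k=1}^K h_k\lambda_1\cdots\lambda_k$. The $r$-th entry of the Lipschitz gradient $\nabla_Lh(\boldsymbol\lambda_1,\boldsymbol\lambda_2)$ is $\partial h/\partial\lambda_r$, evaluated at the point that takes its first $r$ coordinates from $\boldsymbol\lambda_2$ and the others from $\boldsymbol\lambda_1$. The filter has generalized integral Lipschitz constant $P_{gi}$ if, for all $\boldsymbol\lambda_1,\boldsymbol\lambda_2\in\mathcal I^K$,

$$
\|\nabla_Lh(\boldsymbol\lambda_1,\boldsymbol\lambda_2)\|\le P_{gi},\qquad
\|\boldsymbol\lambda_1\odot\nabla_Lh(\boldsymbol\lambda_1,\boldsymbol\lambda_2)\|\le P_{gi}.
$$

Here $\odot$ is the entrywise product. We use only the first inequality. Define

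$$
Q=\sum_{i,j}\hat c_{ij}^2(1-p_{ij}),\qquad R=\sum_{i,j}\hat c_{ij}^2(1-p_{ij})^2 .
$$

**Theorem 2** (Main theorem). *Let the filter have the constants $P$ and $P_{gi}$ of Definitions 1 and 3. For every signal with $\|\mathbf x\|\le1$,*

$$
\mathbb E\big[\|\mathbf H(\mathbf C)\mathbf x-\mathbf H(\tilde{\mathbf C})\mathbf x\|^2\,\big|\,\hat{\mathbf C}\big]
\le P_{gi}^2Q+(2K-1)P_{gi}^2R+2P^2\|\hat{\mathbf C}-\mathbf C\|_F^2 . \tag{3}
$$

*For every $\epsilon\in(0,1/2]$, with probability at least $1-t^{-2\epsilon}$, the last term is at most*

$$
\frac{P^2N}{t^{1-2\epsilon}}\Big(8k_{\max}^2+\frac{6\|\mathbf C\|^2}{t}\Big). \tag{4}
$$

### B. Comparison with the Original Bound

Theorem 5 of [1] bounds the left side of (3) by

$$
P_{gi}^2Q+\mathcal O\big((1-p_1)(1-p_2)\big)+\frac{P^2k_{\max}^2}{t^{1-2\epsilon}}\,\mathcal O\Big(N+\frac{\|\mathbf C\|^2\log(Nt)}{k_{\min}^2t^{4\epsilon}}\Big) \tag{5}
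$$

with probability at least $1-t^{-2\epsilon}-2\kappa N/t$. Here $k_{\min}=\min_{\lambda_j>0}k_j$, which must be positive for (5) to be defined, and $\kappa=\max_{\lambda_i\ne\lambda_j}k_i^2/|\lambda_i-\lambda_j|$. Theorem 2 implies this statement term by term.

<u>*Sparsification error.*</u> The leading terms coincide. The first remainder in (5) stands for terms carrying a product of at least two deletion probabilities, and $(2K-1)P_{gi}^2R$ has this form. Since $R\le Q$, the whole sparsification error is also at most $2KP_{gi}^2Q$, even when the deletion probabilities are large.

<u>*Covariance uncertainty.*</u> Expression (4) equals $P^2k_{\max}^2t^{-(1-2\epsilon)}\mathcal O(N)$. The implied constant is at most $14$ once $t\ge\|\mathbf C\|^2/k_{\max}^2$, and (4) itself holds for every $t$. Neither the logarithmic term nor the probability loss $2\kappa N/t$ is needed.

**Remark 1.** The proof in [1] separates the two errors through $\|\mathbf a+\mathbf b\|^2\le\|\mathbf a\|^2+\|\mathbf b\|^2$, which omits a cross term. Inserting the usual factor $2$ would double the leading term $P_{gi}^2Q$. The bias–variance split is exact, so it preserves the stated constant.

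## V. Related Works

The proof draws on three lines of work.

<u>*Stability of VNNs.*</u> The statements reproved here are due to Cavallo, Gao and Isufi [1], who build on Sihag et al. [2]. The tutorial [7] surveys this theory. The parameters $k_j$ and their use in second-moment tail bounds go back to Loukas [8]. Lemma 2 is a routine instance of Hoeffding's orthogonal decomposition [9]. We know of no earlier proof of (5) other than that of [1].

<u>*Filters on random graphs.*</u> Isufi et al. [10] showed that the mean output of a stochastic filter is its output on the expected graph. They also centered at that graph to track the covariance of recursive filters. Gao, Isufi and Ribeiro introduced the Lipschitz gradient [3]. Their result [11, Prop. 1] is the closest precursor of our variance estimate. It assumes a common sampling probability, and its bound has a factor $K$ in the leading term and a higher-order remainder. Our telescoping identity is the standard martingale decomposition of a random matrix product, as in [12]. The step we add is to read that decomposition in the eigenbasis of the mean matrix, where its weights are controlled by a single Lipschitz gradient. This bounds the variance with no factor $K$ and no remainder.

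<u>*Functions of matrices.*</u> Lemma 1 and its proof are well known [4], [5], and the inequality has been applied to graph network stability by Koke [13]. We include the proof for completeness.

## VI. Conclusion

The stability of stochastically sparsified covariance filters follows from a bias–variance decomposition about the expected sparsified covariance. The variance accounts for the term linear in the deletion probabilities. The bias accounts for the quadratic remainder and the sampling error. The variance estimate relies on a fresh mask at each shift, as in [1, Thm. 5], and does not address filters that reuse one mask.

## Appendix A: Proof of Lemmas 1 and 2

### A. Proof of Lemma 1

Let $(\alpha_i,\mathbf u_i)$ and $(\beta_j,\mathbf w_j)$ be orthonormal eigenpairs of $\mathbf A$ and $\mathbf B$. Then

$$
|\mathbf u_i^\top(f(\mathbf A)-f(\mathbf B))\mathbf w_j|
=|f(\alpha_i)-f(\beta_j)|\,|\mathbf u_i^\top\mathbf w_j|
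\le L|\alpha_i-\beta_j|\,|\mathbf u_i^\top\mathbf w_j|
=L|\mathbf u_i^\top(\mathbf A-\mathbf B)\mathbf w_j| .
$$

Square and sum over $i,j$. ∎

### B. Proof of Lemma 2

Expanding $\hat{\mathbf C}=\frac1t\sum_a\mathbf z_a\mathbf z_a^\top-\hat{\boldsymbol\mu}\hat{\boldsymbol\mu}^\top$ gives

$$
\hat{\mathbf C}-\mathbf C=\frac{t-1}{t^2}\sum_a(\mathbf z_a\mathbf z_a^\top-\mathbf C)-\frac1{t^2}\sum_{a<b}(\mathbf z_a\mathbf z_b^\top+\mathbf z_b\mathbf z_a^\top)-\frac1t\mathbf C .
$$

For any two distinct summands, some sample occurs in only one of them, and averaging over that sample makes that summand zero. The summands are therefore orthogonal in mean square. Moreover,

$$
\mathbb E\|\mathbf z\mathbf z^\top-\mathbf C\|_F^2=\sum_jk_j^2,\qquad
\mathbb E\|\mathbf z_a\mathbf z_b^\top+\mathbf z_b\mathbf z_a^\top\|_F^2\le4(\operatorname{tr}\mathbf C)^2,\qquad
\|\mathbf C\|_F\le\operatorname{tr}\mathbf C .
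$$

There are at most $t^2/2$ pairs $a<b$, which gives the first inequality. The second follows from

$$
(\operatorname{tr}\mathbf C)^2\le\mathbb E\|\mathbf z\|^4=\sum_j(k_j^2+\lambda_j^2)\le N(k_{\max}^2+\|\mathbf C\|^2).\qquad∎
$$

## Appendix B: Proof of Theorem 1

The spectra of $\mathbf C$ and $\bar{\mathbf C}$ lie within distance $\|\mathbf E\|$ of $[0,\lambda_{\max}]$. On that enlarged interval $|h'|\le P+\gamma\|\mathbf E\|$, so Lemma 1 gives (1).

For Gaussian data, $\sum_jk_j^2=\sum_{i,j}(c_{ii}c_{jj}+c_{ij}^2)\le2N^2M^2$. Lemma 2 then gives $\mathbb E\|\hat{\mathbf C}-\mathbf C\|_F^2\le5N^2M^2/t$. By Markov's inequality, $\|\hat{\mathbf C}-\mathbf C\|_F\le NM\sqrt{(\log N)/t}$ with probability at least $1-5/\log N$. Adding $\|\bar{\mathbf C}-\hat{\mathbf C}\|_F\le N\tau/\sqrt t$ proves (2). ∎

## Appendix C: Proof of Theorem 2

Condition on $\hat{\mathbf C}$. Let $\mathbf B=\mathbb E\tilde{\mathbf C}=[p_{ij}\hat c_{ij}]$ and $\mathbf D_r=\tilde{\mathbf C}_r-\mathbf B$. Summing over entries gives

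$$
\|\hat{\mathbf C}-\mathbf B\|_F^2=R,\qquad
\mathbb E\|\mathbf D_r\|_F^2=\sum_{i,j}\hat c_{ij}^2\,p_{ij}(1-p_{ij})=Q-R . \tag{6}
$$

The spectrum of $\mathbf B$ lies in $\mathcal I$, because its Rayleigh quotients are averages of those of $\tilde{\mathbf C}$.

Put $g_r(b)=\sum_{k=r}^Kh_kb^{k-r}$. At $\boldsymbol\lambda_1=(b,\dots,b)$ and $\boldsymbol\lambda_2=(a,\dots,a)$, the $r$-th entry of the Lipschitz gradient is $a^{r-1}g_r(b)$. Definition 3 therefore gives

$$
\sum_{r=1}^K a^{2(r-1)}g_r(b)^2\le P_{gi}^2\qquad\text{for all }a,b\in\mathcal I. \tag{7}
$$

### A. Variance

Let $\mathbf y_0=\mathbf x$ and $\mathbf y_r=\tilde{\mathbf C}_r\mathbf y_{r-1}=\mathbf B\mathbf y_{r-1}+\mathbf D_r\mathbf y_{r-1}$. Iterating gives $\mathbf y_k-\mathbf B^k\mathbf x=\sum_{r=1}^k\mathbf B^{k-r}\mathbf D_r\mathbf y_{r-1}$. Multiplying by $h_k$ and summing over $k$,

$$
\boldsymbol\xi:=\mathbf H(\tilde{\mathbf C})\mathbf x-\mathbf H(\mathbf B)\mathbf x=\sum_{r=1}^K g_r(\mathbf B)\mathbf D_r\mathbf y_{r-1}. \tag{8}
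$$

Each $\mathbf D_r$ is centered and independent of $\tilde{\mathbf C}_1,\dots,\tilde{\mathbf C}_{r-1}$, which determine $\mathbf y_{r-1}$ and all earlier summands. Hence the summands in (8) are centered and orthogonal in mean square.

Let $a$ be an endpoint of $\mathcal I$ of largest modulus, so that $\|\mathbf y_{r-1}\|\le|a|^{r-1}$. Let $(\beta_j,\mathbf w_j)$ be orthonormal eigenpairs of $\mathbf B$. Then

$$
\begin{aligned}
\mathbb E\|\boldsymbol\xi\|^2
&=\sum_{j=1}^N\sum_{r=1}^K g_r(\beta_j)^2\,\mathbb E\big(\mathbf w_j^\top\mathbf D_r\mathbf y_{r-1}\big)^2\\
&\le\sum_{j=1}^N\Big(\sum_{r=1}^K a^{2(r-1)}g_r(\beta_j)^2\Big)\,\mathbb E\|\mathbf D_1\mathbf w_j\|^2\\
&\le P_{gi}^2\,\mathbb E\|\mathbf D_1\|_F^2=P_{gi}^2(Q-R).
\end{aligned} \tag{9}
$$

The second line uses Cauchy–Schwarz and the fact that the $\mathbf D_r$ are symmetric and identically distributed. The third uses (7) and (6).

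### B. Bias

Since $h'(b)=\sum_{r=1}^K b^{r-1}g_r(b)$, Cauchy–Schwarz and (7) give $|h'|\le\sqrt KP_{gi}$ on $\mathcal I$.

To allow for eigenvalues of $\hat{\mathbf C}$ above $\lambda_{\max}$, set $f(\lambda)=h(\min(\lambda,\lambda_{\max}))$. (If both Lipschitz ranges cover the spectrum of $\hat{\mathbf C}$, then $f=h$ works and the ranges need not share an endpoint.) This function is $P$-Lipschitz on $[0,\infty)$ and $\sqrt KP_{gi}$-Lipschitz on $[-\lambda_{\min},\infty)$. It agrees with $h$ on the spectra of $\mathbf C$ and $\mathbf B$. As $\hat{\mathbf C}$ is positive semidefinite, Lemma 1 and (6) yield

$$
\begin{aligned}
\|\mathbf H(\mathbf C)\mathbf x-\mathbf H(\mathbf B)\mathbf x\|
&\le\|f(\mathbf C)-f(\hat{\mathbf C})\|_F+\|f(\hat{\mathbf C})-f(\mathbf B)\|_F\\
&\le P\|\hat{\mathbf C}-\mathbf C\|_F+P_{gi}\sqrt{KR}.
\end{aligned} \tag{10}
$$

**Main statement.** Since $\mathbb E\boldsymbol\xi=\mathbf 0$, (9) and (10) give

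$$
\begin{aligned}
\mathbb E\|\mathbf H(\mathbf C)\mathbf x-\mathbf H(\tilde{\mathbf C})\mathbf x\|^2
&=\mathbb E\|\boldsymbol\xi\|^2+\|\mathbf H(\mathbf C)\mathbf x-\mathbf H(\mathbf B)\mathbf x\|^2\\
&\le P_{gi}^2(Q-R)+2KP_{gi}^2R+2P^2\|\hat{\mathbf C}-\mathbf C\|_F^2 ,
\end{aligned}
$$

which is (3). Finally, by Markov's inequality over the samples, $\|\hat{\mathbf C}-\mathbf C\|_F^2$ exceeds $t^{2\epsilon}$ times the last bound of Lemma 2 with probability at most $t^{-2\epsilon}$. This proves (4). ∎
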